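# A Short Proof That Unordered Tree Patterns Are Not Exactly Learnable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amoth, Cull, and Tadepalli proved that unordered tree patterns and their finite unions cannot be learned exactly from equivalence and subset queries under one-to-one onto matching, however much computation the learner performs. We give one short proof for both classes. It rests on the fact that the leaves $x,x,B,C$ can be paired in two ways, which coincide exactly when $x$ is replaced by $B$ or $C$. For targets with $N$ nodes the proof gives lower bounds of $2^{\Omega(N)}$ for trees and $2^{\Omega(\sqrt N)}$ for unions, improving the original bounds. The same construction shows that unions are not learnable under one-to-one into matching either, contrary to a claim in the original paper.

**Keywords:** unordered trees, exact learning, subset queries, lower bounds

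## 1. Introduction

Expressions with commutative operators, and records whose fields may come in any order, are conveniently modeled as unordered trees. A set of such trees can be described by a tree pattern, which has variables at some leaves, or by a finite union of patterns, called a forest. In this paper we revisit the difficulty of identifying such a description in the query model of Angluin (1988).

Ordered forests are learnable from equivalence and membership queries (Arimura, Ishizaka, & Shinohara, 1995). The main theorem of Amoth, Cull, and Tadepalli (2001, Theorems 9 and 10) says that order matters. Under one-to-one onto matching, neither unordered trees nor unordered forests are learnable, even with subset queries and unlimited computation. Their proof encodes patterns as integer matrices, constructs $n!$ inequivalent three-row matrices consistent with a pair of two-row matrices, and classifies the learner's guesses by their number of variables. A second adversary argument handles forests. Later work treats related ordered classes (Arimura, Sakamoto, & Arikawa, 2001; Matsumoto et al., 2003), but we know of no other proof of this theorem.

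We construct exponentially many patterns, any two of which have exactly the same *finite* set $K$ of instances in common. The adversary answers every query as though the target were $K$. No matrices or counting lemma are needed, guesses need not be classified, and trees and forests are handled together.

Several ideas are borrowed. The adversary is that of Angluin's sunflower lemma (1988, Lemma 2), which Konev et al. (2017) also use for description logics. Amoth et al. noted that this lemma applies to their tree theorem, though it did not simplify their argument. From their proof we keep the idea of many patterns that specialize to the same two examples, and the idea of repeating a pattern with fresh variables to defeat forests. Encoding a binary choice by a commutative symbol is familiar from the complexity of matching (see Benanav, Kapur, & Narendran, 1985). Our contribution is the four-leaf construction and the use of its finite common core.

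Section 2 fixes the definitions. Section 3 contains the whole proof of the theorem. Section 4 applies the construction to into semantics, and Section 5 compares the bounds with the original ones.

## 2. Formal preliminaries

Trees are finite, rooted, and labeled. We write $A(t_1,\dots,t_k)$ for the tree with root label $A$ and subtrees $t_1,\dots,t_k$. The subtrees form a multiset, so trees that differ only in the order of siblings are equal. The *size* of a tree or forest is its number of nodes.

In an *instance*, every label is a constant from an infinite alphabet. In a *pattern*, leaves may also be variables. Capital labels are constants and lowercase labels are variables. A *substitution* $\sigma$ assigns an instance to each variable, and $P\sigma$ is the result of making these replacements in the pattern $P$.

**Definition 1.** Under *one-to-one onto semantics*, $P$ *matches* the instances of the form $P\sigma$. A *forest* is a finite set of patterns, and matches whatever one of its members matches. We write $L(h)$ for the set of instances matched by a pattern or forest $h$. The classes of patterns and forests are called UT and UF.

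A learner must identify $L(T)$ for an unknown target $T$ by asking about hypotheses $h$ from the class being learned.

- An equivalence query EQ$(h)$ returns *yes* if $L(h)=L(T)$. Otherwise it returns a *counterexample*, an instance on which the two sets differ.
- A subset query SQ$(h)$ tells whether $L(h)\subseteq L(T)$.
- A membership query MQ$(t)$ tells whether the instance $t$ lies in $L(T)$.

**Definition 2.** A class is *learnable* if there are a deterministic learner that identifies every target $T$ and a polynomial $p$ with the following property. At every moment, the number of queries asked and the number of trees in each EQ argument are at most $p(\mathrm{size}(T),f)$, where $f$ is the size of the largest counterexample received so far.¹

Computation is free, as are the sizes of individual trees and of SQ arguments. Thus polynomial-time learners are covered, and for UT only the number of queries is restricted. For UF, the original proof likewise excludes EQ arguments of exponential size.

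## 3. Nonlearnability under onto semantics

### 3.1. Many patterns share a finite core

Figure 1 shows the two ways of pairing the leaves $x,x,B,C$. They give the same two unordered trees when $x$ is replaced by $B$ or $C$. For any other value, only the first contains $A(B,C)$.

| Value | First pairing | Second pairing |
|---|---|---|
| $x$ | $A(x,x),\ A(B,C)$ | $A(x,B),\ A(x,C)$ |
| $B$ | $A(B,B),\ A(B,C)$ | $A(B,B),\ A(B,C)$ |
| $C$ | $A(C,C),\ A(B,C)$ | $A(C,B),\ A(C,C)$ |
| $D$ | $A(D,D),\ A(B,C)$ | $A(D,B),\ A(D,C)$ |

*Figure 1.* Hiding one bit in four leaves.

We hide $m$ bits in this way, repeating each bit for each of $n$ variables. Fix $m,n\ge1$ and distinct constants $R,B,C,D$ and $A_{ij}$, where $1\le i\le m$ and $1\le j\le n$. For $S\subseteq\{1,\dots,m\}$, let $T_S$ be the pattern whose root $R$ has, for each pair $(i,j)$, the two subtrees

$$
\begin{array}{ll}
A_{ij}(x_j,x_j),\ A_{ij}(B,C) & \text{if } i\in S,\\[2pt]
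A_{ij}(x_j,B),\ A_{ij}(x_j,C) & \text{if } i\notin S.
\end{array}
$$

There are $2^m$ such patterns, each of size $N=6mn+1$.

If $\sigma$ gives every $x_j$ the value $B$ or $C$, then by figure 1 the instance $T_S\sigma$ does not depend on $S$. Let the *core* $K$ be the set of these instances. It has $2^n$ members, because the value of $x_j$ is the majority label among the four leaves below the nodes $A_{1j}$. Each member has size $N$, and none contains $D$.

**Lemma 1.** (a) *$K$ is a proper subset of every $L(T_S)$.* (b) *An instance outside $K$ lies in at most one $L(T_S)$.*

**Proof:** (a) The inclusion holds by definition. Replacing all variables of $T_S$ by $D$ shows that it is proper.

(b) Suppose $t=T_S\sigma=T_{S'}\tau$ with, say, $i\in S\setminus S'$. For each $j$, the root of $T_S\sigma$ has the subtree $A_{ij}(B,C)$. In $T_{S'}\tau$ this subtree must be $A_{ij}(x_j\tau,B)$ or $A_{ij}(x_j\tau,C)$. Hence every $x_j\tau$ is $B$ or $C$, and $t\in K$. □

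**Lemma 2.** *If a forest $h$ has fewer than $2^n$ trees, then $L(h)$ and $K$ differ on an instance of size at most $N$.*

**Proof:** If $h$ misses a member of $K$, take that member. Otherwise some tree of $h$ matches two members of $K$, so it contains a variable and has size at most $N$. Replacing its variables by $D$ gives an instance of the same size in $L(h)\setminus K$. □

### 3.2. Neither trees nor forests are EQ and SQ learnable

**Theorem 3.** *Under one-to-one onto semantics, neither UT nor UF is learnable from equivalence and subset queries. More precisely, a learner that identifies every $T_S$ can be forced to ask $2^m-1$ queries, or an EQ with at least $2^n$ trees, before seeing any counterexample larger than $N$.*

**Proof:** Answer as though the target were $K$. That is, answer SQ$(h)$ with *yes* iff $L(h)\subseteq K$, and answer an EQ having fewer than $2^n$ trees with the instance from Lemma 2.

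A *yes* is correct for every $T_S$ by Lemma 1(a). Any other answer rests on a single instance $t$, namely the counterexample or a member of $L(h)\setminus K$. It is correct for every $T_S$ that classifies $t$ as $K$ does, which by Lemma 1 means all but at most one.

After fewer than $2^m-1$ answers, at least two targets therefore remain consistent with all of them. These targets are inequivalent by Lemma 1, so the learner cannot yet stop.

Finally, take $m=n$. The target and all counterexamples have size at most $6n^2+1$, and $2^n-1$ eventually exceeds any polynomial in this size. □

**Corollary 4.** *Theorem 3 also holds when membership queries are allowed. With single trees as hypotheses, targets of size $6m+1$ require $2^m-1$ queries.*

**Proof:** MQ$(t)$ is SQ$(t)$, since $L(t)=\{t\}$. For the second claim, take $n=1$. □

## 4. Nonlearnability of forests under into semantics

Under *one-to-one into semantics*, $P$ matches $t$ if some $P\sigma$ can be obtained from $t$ by deleting zero or more proper subtrees. Write $L'(h)$ for the set matched by $h$ in this sense. A learner may now hope to gain information by adding children to a known example. A forest can prevent this by accepting all trees with too many children.

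Let $G$ be the forest consisting of $R(y_1,\dots,y_{2mn+1})$ and all the patterns $R(A_{ij}(y_1,y_2,y_3))$. Our targets are the forests $F_S=G\cup\{T_S\}$, of size $13mn+3$. Let $\bar t$ be the instance $t$ with everything below the grandchildren of the root deleted, and put

$$K'=L'(G)\cup\{t:\bar t\in K\}.$$

The following counterpart of Lemmas 1 and 2 is proved in the appendix.

**Lemma 5.** (a) *$K'$ is a proper subset of every $L'(F_S)$.* (b) *An instance outside $K'$ lies in at most one $L'(F_S)$.* (c) *If $h$ has fewer than $2^n$ trees, then $L'(h)$ and $K'$ differ on an instance of size at most $N$.*

**Theorem 6.** *Under one-to-one into semantics, UF is not learnable from equivalence, subset, and membership queries.*

**Proof:** Repeat the proof of Theorem 3 with $F_S$, $L'$, and $K'$, using Lemma 5. Answer membership queries according to $K'$ as well. Such an answer also rests on a single instance, so it excludes at most one target. □

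Theorem 6 contradicts Corollaries 20 and 21 of Amoth et al. (2001), and the gap can be located. Their routine **partition** adds leaves to a hypothesis. The proof of their Lemma 17 then treats subset queries as tests against the target tree that matched before the addition. In a forest, a different tree may account for the answer *yes*, as the trees of $G$ do here. Our example does not affect their Theorem 19, which concerns single trees.

## 5. Discussion and future work

Table 1 compares our bounds with those given by the original constructions, whose targets have size $n^3+1$ for trees and $n^4+1$ for forests. For forests, the quantity bounded is the larger of the number of queries and the number of trees in an EQ argument.

*Table 1.* Lower bounds for targets of size $N$.

| Class | Semantics | Amoth et al. (2001) | This paper | Justification |
|---|---|---|---|---|
| UT | onto | $2^{\Omega(N^{1/3}\log N)}$ | $2^{\Omega(N)}$ | Corollary 4 |
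| UF | onto | $2^{\Omega(N^{1/4})}$ | $2^{\Omega(\sqrt N)}$ | Theorem 3 |
| UF | into | claimed learnable | $2^{\Omega(\sqrt N)}$ | Theorem 6 |

As in the original proof, the hard targets for onto semantics are single trees with three levels, and no complexity assumption is made.

The form of the hypotheses enters the proof of Theorem 3 only through Lemma 2. The theorem therefore extends to any hypothesis language in which every short hypothesis differs from $K$ on a small instance. On the other hand, a learner able to ask EQ$(K)$ would identify $S$ from the counterexample. Our argument thus does not settle whether richer hypothesis languages permit learning, a question raised by Amoth et al.

## Appendix

**Proof of Lemma 5:** (a) Clearly $L'(G)\subseteq L'(F_S)$. If $\bar t\in K$, then $\bar t$ has the form $T_S\sigma$ and is obtained from $t$ by deletions, so $t\in L'(F_S)$. Replacing all variables of $T_S$ by $D$ gives an instance in $L'(F_S)\setminus K'$.

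(b) Let $t\in L'(F_S)\setminus K'$. Then $G$ does not match $t$, and some $T_S\sigma$ is obtained from $t$ by deletions. The root of $t$ is labeled $R$, so it has at most $2mn$ children, and none of them was deleted. Each child therefore has a label $A_{ij}$, so it has at most two children, and none of these was deleted either.

Thus $\bar t=T_S\sigma'$, where $x_j\sigma'$ is a leaf carrying the root label of $x_j\sigma$. Since $\bar t\notin K$, Lemma 1(b) allows at most one such $S$.

(c) If $h$ misses a member of $K\subseteq K'$, take that member. Otherwise some tree $P$ of $h$ matches two members of $K$. Replace its variables by $D$ to get $t\in L'(h)$. Because $P$ matches a member of $K$, the tree $t$ has at most $N$ nodes and three levels, with at most $2mn$ children at the root and at most two elsewhere. Hence $t\notin L'(G)$ and $\bar t=t$.

If $t$ were in $K$, it would contain no $D$. Then $P=t$ would be an instance of size $N$, and would match only one member of $K$. So $t\notin K$, and therefore $t\notin K'$. □

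## Notes

1. Measuring $f$ at each moment is the usual convention. Without it, a forest learner could find the target by exhaustive search and then justify the cost by adding one huge negative example to its hypothesis. For UT with onto semantics, Theorem 3 does not depend on this convention, because a wrong hypothesis $h$ always has a counterexample no larger than $T$. To find one, replace the variables of $T$ by distinct new constants. If $h$ matches the result, then $L(T)\subsetneq L(h)$ and $h$ is no larger than $T$, so make the replacement in $h$ instead.
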